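# The Exact Minimax Variance for Loadings in Gaussian Tensor CP-Factor Models with Unknown Error Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the asymptotic variance of the double projection estimator of Chang, Huang, Yao and Yu (2026) can be reduced. The model is a Gaussian tensor CP-factor model with a fixed number of possibly correlated factors of common diverging strength $w$, well-conditioned loadings, and serially independent errors with unknown covariance. The sum of the mode dimensions is small relative to the sample size $n$, while their product $D$ is unrestricted. For a linear functional of a loading vector, we obtain the exact asymptotic minimax risk, locally in the loadings and over classes of error covariances whose condition number is bounded by an arbitrarily large constant.

Two thresholds appear. The coordinates that carry no signal reduce the variance by an explicit amount when $\lim D/n<1$, and are useless in the worst case when $\lim D/n\ge1$. When $w^2=O(n)$, the only informative part of the factors is their interpolation from past and future values, which we assume nondegenerate. The lower bound applies to all estimators. Under further growth conditions, a closed-form correction of a sufficiently accurate pilot estimator comes arbitrarily close to the bound and yields confidence intervals. Double projection can exceed the bound by an arbitrarily large factor.

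## 1 Introduction

Many panels are indexed by several attributes at once, such as site, pollutant and hour, and so form a tensor at each date. A canonical polyadic (CP) factor model summarizes such a series by a few scalar factors, each with one loading vector per mode. These vectors are identified up to labels and signs. Their entries can therefore be interpreted, and it matters how short their confidence intervals can be.

Estimators based on autocovariances, in the tradition of Lam and Yao (2012), are given by Chang et al. (2023) and Han et al. (2024). Chen et al. (2026) use the contemporaneous covariance and derive a limiting distribution. Chang et al. (2026) introduce double projection, which accommodates correlated factors and non-orthogonal loadings, and prove asymptotic normality with an explicit variance. They do not address whether that variance is optimal. Related optimality results concern convergence rates (Cen et al., 2026) or arrays with independent noise entries (Liu and Sidiropoulos, 2001; Agterberg and Zhang, 2024).

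There are two natural ways to seek a smaller variance: (a) exploit the cross-sectional correlation of the errors, as generalized least squares (GLS) does; and (b) use more lags, including lag zero, as Zhao and Chen (2026) do for vector series with heteroskedastic noise. Both involve the unknown $D\times D$ error covariance. Fixed-dimensional efficiency theory cannot say how much they can achieve, because $D$ is typically comparable to $n$. The main simulations of Chang et al. (2026) have $D=400$ and $n\in\{400,800\}$, and their air pollution data have $D=1728$ and $n=1461$.

In this paper, we find the optimal variance for every limit of $D/n$, in a Gaussian model with factors of common diverging strength and mode dimensions of order $o(n)$. It is a GLS variance evaluated at two effective matrices. Let $V_1$ be the error covariance in the directions that carry information on the loadings. Let $V_0$ be the residual covariance after regression on the directions without signal. For $\gamma=\lim\min(D/n,1)>0$, the effective error covariance is

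$$
V_\gamma=V_1-(1-\gamma)(V_1-V_0)\{(1-\gamma)(V_1-V_0)+\gamma V_0\}^{-1}(V_1-V_0),
$$

and for $\gamma=0$ it is $V_0$. The effective factor covariance is $\mathrm{Var}\{\mathbb E(f_t\mid f_s,\,s\ne t)\}$ if $w^2=O(n)$, and $\mathrm{Var}(f_t)$ if $w^2/n\to\infty$.

Our estimator combines classical devices. Leads and lags serve as instruments under measurement error (Griliches and Hausman, 1986), and the interpolation problem goes back to Kolmogorov (1941). The cost of estimating control-variate coefficients was computed by Lavenberg et al. (1982). Shrinking regression coefficients goes back to Stein (1960); Spiess (2017) does so for control variables.

The closest earlier result is due to Dicker (2011, 2013). The scalar version of $V_\gamma$ is the limiting prediction error of his optimally shrunken least squares rule, which he shows to be optimal among *linearly equivariant* rules. That does not imply minimaxity, since the Hunt–Stein theorem fails for the general linear group. With a known predictor covariance, ridge regression does better (Dicker, 2016).

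Our main task is to prove a lower bound for *all* estimators. We construct a hierarchical prior in which each block of signal-free coordinates is masked by the preceding blocks, and we bound the Fisher information of the resulting mixture. The hierarchy is inspired by the use of the triangular group in James and Stein (1961). To our knowledge, neither this information bound nor the resulting minimax constant has appeared before.

Section 2 specifies the model. Section 3 defines the variance bound and the estimator, and Section 4 compares the bound with double projection. Section 5 states the theorems, and Section 6 discusses their scope. All proofs are in the supplementary material.

*Notation.* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\langle M,M'\rangle=\mathrm{tr}(M^\top M')$. The symbols $\circ$, $\otimes$ and $\bullet$ denote the outer, Kronecker and Hadamard products. The Loewner order is $\preceq$, and $M^+=(M^\top M)^{-1}M^\top$. Matrix remainders are measured in spectral norm. A sequence of matrices is *well conditioned* if its singular values are bounded away from $0$ and $\infty$.

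## 2 Model

We observe tensors in $\mathbb R^{d_1\times\cdots\times d_m}$ given by

$$
\mathcal Y_t=w\sum_{i=1}^r f_{t,i}\,a_{i,1}\circ\cdots\circ a_{i,m}+\mathcal E_t,\qquad t=1,\dots,n,
$$

where $m\ge2$ and $r\ge1$ are fixed and the $a_{i,j}$ are unit vectors. Put $d=\sum_jd_j$ and $D=\prod_jd_j$, and stack the loadings into one vector $a$. Let $A(a)$ be the $D\times r$ matrix with columns $a_{i,m}\otimes\cdots\otimes a_{i,1}$. Then

$$
\mathrm{vec}(\mathcal Y_t)=wA(a)f_t+e_t. \tag{1}
$$

The target is $\psi(a)=h^\top a_{1,1}$ for a given unit vector $h$.

**Assumption 1.** The $e_t$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $\{f_t\}$. The process $\{f_t\}$ is centered, stationary and Gaussian, and its law does not depend on $n$. The eigenvalues of its spectral density are bounded away from $0$ and $\infty$.

Write $\Upsilon=\mathrm{Var}(f_t)$ and $\Psi=\mathrm{Var}(f_t\mid f_s,\,s\ne t)$. Both are positive definite.

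**Remark 1.** (a) Unequal strengths of the same order are absorbed into $\Upsilon$. (b) For stable vector autoregressive factors and bounded $\|\Sigma\|$, the factors and errors satisfy the moment, tail and mixing conditions of Chang et al. (2026). Our lower bound is then proved within their model, with dense loadings.

## 3 Methodology

### 3.1 Local coordinates

Fix a reference value $a^0$, which in practice is a pilot estimate, and let $A_0=A(a^0)$. With $\mathcal U_j=\mathrm{span}(a^0_{1,j},\dots,a^0_{r,j})$, define

$$
\mathcal U=\sum_{j=1}^m\mathcal U_m\otimes\cdots\otimes\mathcal U_{j+1}\otimes\mathbb R^{d_j}\otimes\mathcal U_{j-1}\otimes\cdots\otimes\mathcal U_1 .
$$

Let the columns of $T\in\mathbb R^{D\times q}$ be an orthonormal basis of the part of $\mathcal U$ orthogonal to the columns of $A_0$. Let those of $N\in\mathbb R^{D\times p}$ be an orthonormal basis of $\mathcal U^\perp$. Then $q\le r^{m-1}d$ and $p=D-q-r$. The data are equivalent to

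$$
x_t=A_0^+\mathrm{vec}(\mathcal Y_t),\qquad y_t=T^\top\mathrm{vec}(\mathcal Y_t),\qquad z_t=N^\top\mathrm{vec}(\mathcal Y_t).
$$

Let $X$, $Y$ and $Z$ be the matrices with these vectors as rows.

A *tangent vector* is a collection $\dot a=(\dot a_{i,j})$ with $\dot a_{i,j}\perp a^0_{i,j}$. Let $\dot A(\dot a)$ be the derivative of $A(\cdot)$ at $a^0$ in direction $\dot a$, and put $B(\dot a)=T^\top\dot A(\dot a)$. The columns of $\dot A(\dot a)$ lie in $\mathcal U$. To first order, therefore, $x_t$ measures $wf_t$ with error, $y_t$ has signal $wB(\dot a)f_t$, and $z_t$ is pure noise.

### 3.2 The variance bound

Define

$$
V_1(\Sigma)=\mathrm{Var}(T^\top e_t),\qquad V_0(\Sigma)=\mathrm{Var}(T^\top e_t\mid N^\top e_t).
$$

For $\gamma\in(0,1]$, set

$$
\Lambda=(1-\gamma)(V_1-V_0)\{(1-\gamma)(V_1-V_0)+\gamma V_0\}^{-1},\qquad V_\gamma=V_1-\Lambda(V_1-V_0). \tag{2}
$$

For $\gamma=0$, take $\Lambda=I$. The notation is consistent at both endpoints, and $V_0\preceq V_\gamma\preceq V_1$.

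For positive definite $V\in\mathbb R^{q\times q}$ and $\Gamma\in\mathbb R^{r\times r}$, let

$$
\tau^2(V,\Gamma)=\max_{\dot a\ne0}\frac{(h^\top\dot a_{1,1})^2}{\mathrm{tr}\{B(\dot a)^\top V^{-1}B(\dot a)\Gamma\}} . \tag{3}
$$

In an orthonormal basis of tangent vectors, let $\mathbf B$ represent $\dot a\mapsto\mathrm{vec}\,B(\dot a)$ and let $\mathbf h$ represent $\dot a\mapsto h^\top\dot a_{1,1}$. With $\mathbf W=\Gamma\otimes V^{-1}$, we have $\tau^2=\mathbf h^\top(\mathbf B^\top\mathbf W\mathbf B)^{-1}\mathbf h$. Define the $q\times r$ weight matrix $H=H(V,\Gamma)$ by $\mathrm{vec}\,H=\mathbf W\mathbf B(\mathbf B^\top\mathbf W\mathbf B)^{-1}\mathbf h$. Direct multiplication gives

$$
\langle H,B(\dot a)\rangle=h^\top\dot a_{1,1}\ \text{ for all }\dot a,\qquad \mathrm{tr}(H^\top VH\Gamma^{-1})=\tau^2(V,\Gamma). \tag{4}
$$

### 3.3 Estimation and inference procedure

Choose a lag set $\mathcal L$, equal either to $\{\pm1,\dots,\pm\ell\}$ or to $\{0\}$. Time indices in sample quantities are taken modulo $n$.

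1. Regress $x_t$ on $(x_{t+l})_{l\in\mathcal L}$ by least squares. Let $G$ be the $n\times r$ matrix of fitted values.
2. With $P=I_n-ZZ^+$, compute
$$
\hat B_1=Y^\top G(X^\top G)^{-1},\quad \hat B_0=Y^\top PG(X^\top PG)^{-1},\quad \hat V_1=\frac{Y^\top Y}{n},\quad \hat V_0=\frac{Y^\top PY}{n-p}.
$$
3. Obtain $\hat\Lambda$ and $\hat V_\gamma$ from (2), and put $\hat H=H(\hat V_\gamma,G^\top G)$.
4. Report the estimate and squared standard error
$$
\hat\psi=\psi(a^0)+\big\langle\hat H,(I-\hat\Lambda)\hat B_1+\hat\Lambda\hat B_0\big\rangle,\qquad \hat s^2=\tau^2(\hat V_\gamma,G^\top G). \tag{5}
$$

When $\gamma=1$, we set $\hat\Lambda=0$ and do not compute $P$, $\hat B_0$ or $\hat V_0$. The procedure does not use the value of $w$.

## 4 Numerical illustrations

Theorem 1 below identifies $\tau^2=\tau^2(V_\gamma,\Gamma)$ as the optimal variance on the scale $w\sqrt n$. Here $\Gamma=\Upsilon-\Psi$ if $w^2=O(n)$, and $\Gamma=\Upsilon$ if $w^2/n\to\infty$. All numbers in this section come from closed forms, evaluated at $a=a^0$.

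Under Assumption 1 and $w\to\infty$, the variance in Theorem 3 of Chang et al. (2026) reduces to

$$
\bar\tau^2=\beta^\top\Sigma\beta\;\frac{\mathrm{Var}(g_t)}{\mathrm{Cov}^2(f_{t,1},g_t)},\qquad \beta=b^+_{1,1}\otimes(I-a_{1,1}a_{1,1}^\top)h;
$$

see Section A of their supplement. Here $g_t$ is the residual of $f_{t-1,1}$ after regression on $f_{t,2},\dots,f_{t,r}$. The vectors $b^+_{1,j},\dots,b^+_{r,j}$ form the basis dual to the vectors $b_{i,j}=\bigotimes_{j'\ne j}a_{i,j'}$ within their span.

**Example 1 (one factor).** Let $f_t$ be an AR(1) process with unit variance and coefficient $\varphi\ne0$. Its interpolation is $\varphi(f_{t-1}+f_{t+1})/(1+\varphi^2)$, so $\Upsilon-\Psi=2\varphi^2/(1+\varphi^2)$. The map $B$ is an isometry onto $\mathbb R^q$, whence $\tau^2=\beta^\top TV_\gamma T^\top\beta/\Gamma$. If $V_0=(1-R^2)V_1$ with $0<R^2<1$, then

$$
\frac{\tau^2}{\bar\tau^2}=\left\{1-\frac{(1-\gamma)R^4}{(1-\gamma)R^2+\gamma(1-R^2)}\right\}\times
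\begin{cases}(1+\varphi^2)/2,& w^2=O(n),\\ \varphi^2,& w^2/n\to\infty.\end{cases}
$$

The table gives the first factor. In parentheses is the corresponding factor $(1-R^2)/(1-\gamma)$ for the unshrunken estimator $\hat B_0$.

| | $\gamma=0$ | $\gamma=0.25$ | $\gamma=0.5$ | $\gamma=0.75$ | $\gamma=1$ |
|---|---|---|---|---|---|
| $R^2=0.5$ | 0.500 (0.500) | 0.625 (0.667) | 0.750 (1.000) | 0.875 (2.000) | 1 ($\infty$) |
| $R^2=0.8$ | 0.200 (0.200) | 0.262 (0.267) | 0.360 (0.400) | 0.543 (0.800) | 1 ($\infty$) |

**Example 2 (correlated factors).** Take $m=r=2$, $\Sigma=I$, $a_{1,2}^\top a_{2,2}=\lambda$ and $h\perp\mathcal U_1$. Let $f_t$ be a VAR(1) process with coefficient matrix $\varphi I$, $\varphi\ne0$, unit variances and correlation $\rho$.

Put $\alpha_i=h^\top\dot a_{i,1}$. Column $i$ of $\dot A(\dot a)$ contains the component $\alpha_i\,a_{i,2}\otimes h$. These components are orthogonal to the columns of $A_0$ and to the remaining parts of both columns. The smallest denominator in (3) for given $\alpha$ is therefore $\alpha^\top(\Gamma\bullet A_2^\top A_2)\alpha$, where $A_2=(a_{1,2},a_{2,2})$. For $w^2/n\to\infty$, this gives

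$$
\tau^2=\frac1{1-\rho^2\lambda^2},\qquad \bar\tau^2=\frac{1-\varphi^2\rho^2}{\varphi^2(1-\rho^2)^2(1-\lambda^2)} .
$$

At $(\varphi,\rho,\lambda)=(0.8,0.75,0.5)$ the two variances are $1.16$ and $6.97$. The ratio $\bar\tau^2/\tau^2$ diverges as $\rho\to1$. For $w^2=O(n)$, the same parameter values give $\tau^2=1.49$. The central limit theorem of Chang et al. (2026) does not cover that case, since it requires the lag-one cross-covariances of the factors to be $o(w/\sqrt n)$.

## 5 Theoretical analysis

### 5.1 Assumptions

Let $\Sigma^0$ be a reference covariance and $\delta$ a radius. These, together with $a^0$, $h$, $w$ and the $d_j$, may depend on $n$.

**Assumption 2.** The matrices $(a^0_{1,j},\dots,a^0_{r,j})$ have rank $r$ and are well conditioned. The matrix $\Sigma^0$ is well conditioned, and $|h^\top a^0_{1,1}|$ is bounded away from $1$.

**Assumption 3.** We have $w\to\infty$, $d=o(n)$, $\min(D/n,1)\to\gamma$, $w\sqrt n\,\delta\to\infty$ and $w\sqrt n\,\delta^2\to0$. One of two cases holds:

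- (I) $w^2=O(n)$, and $\Gamma:=\Upsilon-\Psi$ is positive definite;
- (II) $w^2/n\to\infty$, and we set $\Gamma:=\Upsilon$.

**Assumption 4.** We have $d^3=O(n^2)$, $d=o(w^4)$ and $\sqrt d\,w^2\delta^2\to0$.

The conditions on $\delta$ make the neighborhood of $a^0$ larger than the sampling error of $\psi$, but small enough to linearize. Assumption 4 is used only for estimating the weights in (5).

### 5.2 The minimax bound and its attainment

Let $\Theta_n(\kappa)$ be the set of pairs $(a,\Sigma)$ satisfying

$$
|a-a^0|\le\delta,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad \|V_k(\Sigma)-V_k(\Sigma^0)\|\le\kappa^{-1}\quad(k=0,1).
$$

This class nearly fixes the unadjusted and the GLS error covariances, and leaves the rest of $\Sigma$ unknown. A small spectral-norm neighborhood of $\Sigma^0$ would not capture the problem, because it would reveal the GLS weights. Define

$$
\mathcal R_n(\kappa)=\inf_{\tilde\psi}\ \sup_{(a,\Sigma)\in\Theta_n(\kappa)}\mathbb E\min\big[nw^2\{\tilde\psi-\psi(a)\}^2,\ \kappa\big].
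$$

The infimum is over all estimators, which may depend on $a^0$, $\Sigma^0$, $w$ and the law of the factors.

**Theorem 1.** *Under Assumptions 1–3, $\tau_n^2=\tau^2\{V_\gamma(\Sigma^0),\Gamma\}$ is bounded away from $0$ and $\infty$, and*

$$
\lim_{\kappa\to\infty}\limsup_{n\to\infty}\big|\mathcal R_n(\kappa)-\tau_n^2\big|=0 .
$$

For strong factors, $w^2\asymp D$, the two thresholds are of the same order:

| Regime | Minimax variance |
|---|---|
| $D/n\to0$ | $\tau^2(V_0,\Upsilon-\Psi)$ |
| $D/n\to\gamma\in(0,1)$ | $\tau^2(V_\gamma,\Upsilon-\Psi)$ |
| $D/n\to c\in[1,\infty)$ | $\tau^2(V_1,\Upsilon-\Psi)$ |
| $D/n\to\infty$ | $\tau^2(V_1,\Upsilon)$ |

Thus, if $V_1-V_0$ is uniformly positive definite, the ideal GLS variance $\tau^2(V_0,\Upsilon)$ is unattainable in each of these regimes. Small tensors allow the error covariance to be learned, but lose the information at lag zero. Large tensors recover lag zero, but lose the use of $z_t$.

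The lower bound rests on the next result, which involves no tensor structure. Let $\nu$ be a prior on the covariance $\Omega$ of a centered Gaussian vector $(v,z)\in\mathbb R^q\times\mathbb R^p$. Given $\Omega$, let $(W,Z)$ have $n$ independent $\mathcal N(0,\Omega)$ rows, and let $p_\nu(W,Z)$ be the marginal density. For $M\in\mathbb R^{n\times q}$, denote by $\mathcal I_\nu(M)$ the Fisher information for $\theta$ in the family $p_\nu(W-\theta M,Z)$.

**Theorem 2.** *Let $q=o(n)$ and $\min(p/n,1)\to\gamma\in(0,1]$. Let $V_0\preceq V_1$ be well-conditioned $q\times q$ covariance matrices. For every $\varepsilon>0$ there are a constant $\kappa_1$ and priors $\nu=\nu_n$ with the following properties.*

*(i) Under $\nu$, $\mathrm{Var}_\Omega(v)=V_1$ and $\|\mathrm{Var}_\Omega(v\mid z)-V_0\|=o_p(1)$. Moreover, $\kappa_1^{-1}I\preceq\Omega\preceq\kappa_1I$ with probability tending to one.*

*(ii) For all large $n$ and all $M$,*
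$$
\mathcal I_\nu(M)\le(1+\varepsilon)\,\mathrm{tr}(MV_\gamma^{-1}M^\top).
$$

Finally, put $\Gamma_{\mathcal L}=\mathrm{Var}\{\mathbb E(f_t\mid f_{t+l},\,l\in\mathcal L)\}$. This equals $\Upsilon$ for $\mathcal L=\{0\}$. For $\mathcal L=\{\pm1,\dots,\pm\ell\}$, it tends to $\Upsilon-\Psi$ as $\ell\to\infty$ by martingale convergence, with equality for VAR($\ell$) factors.

**Theorem 3.** *Let Assumptions 1–4 hold. Fix $\kappa$ and a lag set with $\Gamma_{\mathcal L}$ positive definite, where $\mathcal L=\{0\}$ is allowed only in case (II). Uniformly over $|a-a^0|\le\delta$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$,*

$$
\frac{\hat\psi-\psi(a)}{\hat s}\xrightarrow{d}\mathcal N(0,1),\qquad nw^2\hat s^2-\tau^2\{V_\gamma(\Sigma),\Gamma_{\mathcal L}\}\xrightarrow{p}0 .
$$

*The same conclusions hold, with $\tau^2$ evaluated at the reference point $a$, if $a^0$ is estimated from the first $n_0=o(n)$ observations and (5) is computed from the others. In that case we require that $a$ satisfy the conditions on $a^0$ in Assumption 2, and that $\mathbb P(|a^0-a|\le\delta)\to1$.*

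**Remark 2.** Under its own hypotheses, Theorem 2 of Chang et al. (2026) provides a pilot with error $O_p\{w^{-1}(d\log d/n_0)^{1/2}+w^{-2}\}$, after matching labels and signs. If $d\log d=o(n^{2/3})$, $w^6/n\to\infty$ and $n_0/n\to0$ slowly enough, this rate is compatible with the growth conditions in Assumptions 3 and 4.

**Remark 3.** If each of $D/n$ and $w^2/n$ tends to $0$ or $\infty$, the lower bound does not need large condition numbers. The covariances in its proof can then be taken with eigenvalues in one fixed interval, however closely $\tau_n^2$ is to be approached. See the end of Section A.2.

## 6 Discussion

Theorem 1 gives the exact limit to improving the variance in Theorem 3 of Chang et al. (2026) for Gaussian data. Its lower bound also holds in any larger model, such as one with non-Gaussian or merely uncorrelated errors. Attainment is proved here only under Assumption 1.

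Several questions are left open. When $D\asymp n$ or $w^2\asymp n$, we have not determined the constant for a fixed bound on the condition number. Structural restrictions on $\Sigma$, such as separability or sparsity, may permit smaller variances. We also do not treat sparse loadings, bounded factor strength, or strengths of different orders.

## References

Agterberg, J. and Zhang, A. (2024). Statistical inference for low-rank tensors: heteroskedasticity, subgaussianity, and applications. arXiv:2410.06381.

Cen, Z., Wang, F., and Cho, H. (2026). Federated estimation of loading spaces in tensor factor models under differential privacy. arXiv:2611.01903.

Chang, J., He, J., Yang, L., and Yao, Q. (2023). Modelling matrix time series via a tensor CP-decomposition. *J. R. Stat. Soc. Ser. B*, 85, 127–148.

Chang, J., Huang, G., Yao, Q., and Yu, L. (2026). CP-factorization for high dimensional tensor time series and double projection iterations. arXiv:2606.08560.

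Chen, B., Han, Y., and Yu, Q. (2026). Estimation and inference for CP tensor factor models. *J. Econom.*, 253, 106167.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Dicker, L. H. (2011). Dense signals, linear estimators, and out-of-sample prediction for high-dimensional linear models. arXiv:1102.2952.

Dicker, L. H. (2013). Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electron. J. Stat.*, 7, 1806–1834.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 22, 1–37.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Griliches, Z. and Hausman, J. A. (1986). Errors in variables in panel data. *J. Econom.*, 31, 93–118.

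Han, Y., Yang, D., Zhang, C.-H., and Chen, R. (2024). CP factor model for dynamic tensors. *J. R. Stat. Soc. Ser. B*, 86, 1383–1413.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*, 1, 361–379.

Kolmogorov, A. N. (1941). Stationary sequences in Hilbert space. *Bull. Moscow State Univ. Math.*, 2(6), 1–40.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Stat.*, 40, 694–726.

Lavenberg, S. S., Moeller, T. L., and Welch, P. D. (1982). Statistical results on control variables with application to queueing network simulation. *Oper. Res.*, 30, 182–202.

Liu, X. and Sidiropoulos, N. D. (2001). Cramér–Rao lower bounds for low-rank decomposition of multidimensional arrays. *IEEE Trans. Signal Process.*, 49, 2074–2086.

Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

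Stein, C. (1960). Multiple regression. In *Contributions to Probability and Statistics*, 424–443. Stanford University Press.

Zhao, D. and Chen, J. (2026). Factor model estimation for high-dimensional time series with heteroskedastic noise. arXiv:2610.00766.

---

# Supplementary Material

Section A proves the theorems and Section B the auxiliary lemmas. We use three standard facts.

**(F1)** The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence a sample covariance of $n_1\ge q$ Gaussian vectors in $\mathbb R^q$ with bounded covariance has error $O_p(\sqrt{q/n_1})$.

**(F2)** If $E=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I$ satisfies $\|E\|\le1/2$, then the Kullback–Leibler divergence of $\mathcal N(\mu_1,\Sigma_1)$ from $\mathcal N(\mu_0,\Sigma_0)$ is at most $|\Sigma_0^{-1/2}(\mu_1-\mu_0)|^2+\|E\|_F^2$. By Pinsker's inequality, vanishing divergence implies vanishing total variation distance.

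**(F3)** Consider positive densities, smooth in $\theta$, with centered score and Fisher information at most $\mathcal I$. Under the prior density $b^{-1}\cos^2\{\pi\theta/(2b)\}$ on $[-b,b]$, every estimator of $\theta$ has Bayes quadratic risk at least $(\mathcal I+\pi^2/b^2)^{-1}$. This is the van Trees inequality (Gill and Levit, 1995).

## A Proofs of Theorems 1–3

The following lemma is proved in Section B.1.

**Lemma L1.** *Let Assumption 2 hold, and restrict $V$, $\Gamma$ and $\Sigma$ to have eigenvalues in a fixed compact subset of $(0,\infty)$.*

*(i) The matrix $A_0$ is well conditioned, and $\|B(\dot a)\|_F\asymp|\dot a|$.*

*(ii) We have $\tau^2(V,\Gamma)\asymp1$ and $\|H(V,\Gamma)\|_F=O(1)$. Both $\tau^2$ and $H$ are Lipschitz in $(V,\Gamma)$, uniformly in $n$.*

*(iii) Let $\dot a_{i,j}$ be the component of $a_{i,j}$ orthogonal to $a^0_{i,j}$. Then*
$$
A(a)=A_0+\dot A(\dot a)+O(|a-a^0|^2),\qquad \psi(a)=\psi(a^0)+h^\top\dot a_{1,1}+O(|a-a^0|^2).
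$$

*(iv) Moving the reference point by $o(1)$ changes $\tau^2\{V_\gamma(\Sigma),\Gamma\}$ by $o(1)$.*

### A.1 Proof of the lower bound in Theorem 1

Step 1 constructs a submodel, Step 2 approximates it by a location family, and Step 3 bounds its Bayes risk. Lemma L1(ii) gives $\tau_n\asymp1$. Write $V_k=V_k(\Sigma^0)$, and fix $\varepsilon,b>0$.

If $\gamma>0$, let $\nu$ and $\kappa_1$ be given by Theorem 2. If $\gamma=0$, let $\nu$ be the point mass at the covariance of $(T^\top e_t,N^\top e_t)$ under $\Sigma^0$. Then $\mathcal I_\nu(M)=\mathrm{tr}(MV_0^{-1}M^\top)$, so both conclusions of Theorem 2 hold in this case too. Choose a set $\mathcal G_n$ with $\nu(\mathcal G_n)\to1$ on which $\kappa_1^{-1}I\preceq\Omega\preceq\kappa_1I$ and $\mathrm{Var}_\Omega(v\mid z)-V_0\to0$ uniformly. All bounds below are uniform in $\Omega\in\mathcal G_n$ and $|\theta|\le b$.

**Step 1: The submodel.** Let $\dot a$ attain the maximum defining $\tau_n^2$, scaled so that $h^\top\dot a_{1,1}=1$. With $B=B(\dot a)$,

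$$
\mathrm{tr}(B^\top V_\gamma^{-1}B\Gamma)=\tau_n^{-2}, \tag{S.1}
$$

and $|\dot a|=O(1)$ by Lemma L1(i). Put $s=\theta/(w\sqrt n)$, and let $a_\theta$ have components $(1-s^2|\dot a_{i,j}|^2)^{1/2}a^0_{i,j}+s\dot a_{i,j}$. For $A_\theta=A(a_\theta)$, Lemma L1(iii) gives

$$
A_0^+A_\theta=I+O(|s|),\qquad T^\top A_\theta=sB+O(s^2),\qquad N^\top A_\theta=O(s^2), \tag{S.2}
$$

and $w\sqrt n\{\psi(a_\theta)-\psi(a^0)\}=\theta+o(1)$.

The error covariance also varies with $\theta$, so as to offset the signal at lag zero. Let $\Psi_*=\Psi$ in case (I) and $\Psi_*=0$ in case (II). Define

$$
C_\theta=-\theta wn^{-1/2}B\Psi_*,\qquad \sigma^2=1+2\kappa_1\|C_b\|^2 .
$$

Both are bounded in either case. Let $(u_t,v_t,z'_t)$ be i.i.d. centered Gaussian vectors, independent of the factors, with

$$
\mathrm{Var}(u_t)=\sigma^2I_r,\quad \mathrm{Var}\{(v_t,z'_t)\}=\Omega,\quad \mathrm{Cov}(v_t,u_t)=C_\theta,\quad \mathrm{Cov}(z'_t,u_t)=0 .
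$$

By the choice of $\sigma^2$, their joint covariance has smallest eigenvalue at least $\min\{1,1/(2\kappa_1)\}$.

Set $e_t=A_\theta u_t+Tv_t+Nz'_t$ and $\Sigma_{\theta,\Omega}=\mathrm{Var}(e_t)$. The matrix $(A_\theta,T,N)$ is well conditioned, and hence so is $\Sigma_{\theta,\Omega}$. By (S.2), $V_k(\Sigma_{\theta,\Omega})=V_k+o(1)$ for $k=0,1$. Also $|a_\theta-a^0|=o(\delta)$. Thus there is $\kappa_0\ge4b^2$ such that, for every fixed $\kappa\ge\kappa_0$ and all large $n$, the pairs $(a_\theta,\Sigma_{\theta,\Omega})$ belong to $\Theta_n(\kappa)$. Let $\mathbb P_{\theta,\Omega}$ denote the corresponding law of $(X,Y,Z)$.

**Step 2: Approximation by a location family.** With $\xi_t=wf_t+u_t$, the observations are

$$
x_t=A_0^+A_\theta\xi_t,\qquad y_t=T^\top A_\theta\xi_t+v_t,\qquad z_t=N^\top A_\theta\xi_t+z'_t .
$$

Let $\xi,x\in\mathbb R^{nr}$ be the stacked vectors and put $\Xi=\mathrm{Var}(\xi)$. This matrix does not depend on $(\theta,\Omega)$, and its eigenvalues are of order $w^2$ by Assumption 1. Let $\chi_t(x)\in\mathbb R^r$ be the $t$-th block of $\Xi^{-1}x$. Let $M(x)$ be the $n\times q$ matrix with rows

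$$
M_t(x)=n^{-1/2}B\{x_t/w-w\Psi_*\chi_t(x)\},
$$

so that $\theta M_t(x)=sBx_t+C_\theta\chi_t(x)$. Define $\mathbb Q_{\theta,\Omega}$ as the law under which $x\sim\mathcal N(0,\Xi)$ and $(Y-\theta M(x),Z)$ is independent of $x$ with i.i.d. $\mathcal N(0,\Omega)$ rows.

We bound the divergence of $\mathbb P_{\theta,\Omega}$ from $\mathbb Q_{\theta,\Omega}$ by the chain rule and (F2). There are three contributions.

- *The law of $x$.* By (S.2), the relative covariance perturbation has norm $O(|s|)$ in dimension $nr$. It contributes $O(ns^2)$.
- *The conditional mean.* Conditioning on $x$ is equivalent to conditioning on $\xi$. Under $\mathbb P_{\theta,\Omega}$, the conditional mean of $(y_t,z_t)$ is $(T^\top A_\theta\xi_t+C_\theta\chi_t(\xi),\,N^\top A_\theta\xi_t)$. Its squared distance from $(\theta M_t(x),0)$, summed over $t$, is $O(s^4+\|C_\theta\|^2s^2w^{-4})|x|^2$. Since $\mathbb E|x|^2=O(nw^2)$ and $\|C_\theta\|^2=O(w^2/n)$, the contribution is $O(s^2)$.
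- *The conditional covariance.* It differs from $I_n\otimes\Omega$ by a matrix of rank at most $nr$ and norm at most $\|C_\theta\|^2\|\Xi^{-1}\|=O(1/n)$. It contributes $O(1/n)$.

The total is $O(w^{-2}+n^{-1})$, so the total variation distance tends to zero uniformly.

**Step 3: The Bayes risk.** Given an estimator $\tilde\psi$, let $\tilde\theta$ be the projection of $w\sqrt n\{\tilde\psi-\psi(a^0)\}$ onto $[-b,b]$. Since $\kappa\ge4b^2$,

$$
\min[nw^2\{\tilde\psi-\psi(a_\theta)\}^2,\kappa]\ge(\tilde\theta-\theta)^2-o(1).
$$

The loss $(\tilde\theta-\theta)^2$ is bounded. At a cost of $o(1)$, we may therefore replace $\mathbb P_{\theta,\Omega}$ by $\mathbb Q_{\theta,\Omega}$ and then integrate over all of $\nu$, including $\mathcal G_n^c$.

In the mixture $\int\mathbb Q_{\theta,\Omega}\,\nu(d\Omega)$, the law of $x$ is free of $\theta$, and the conditional density of $(Y,Z)$ is $p_\nu(Y-\theta M(x),Z)$. This density is positive and smooth with centered score; see Section A.2 for $\gamma>0$. Its Fisher information is

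$$
\mathbb E\,\mathcal I_\nu\{M(x)\}\le(1+\varepsilon)\,\mathrm{tr}\big[V_\gamma^{-1}\mathbb E\{M(x)^\top M(x)\}\big]. \tag{S.3}
$$

We have $\mathbb E(x_t\chi_t^\top)=I$ and $\mathbb E(\chi_t\chi_t^\top)=[\Xi^{-1}]_{tt}$, the $t$-th diagonal block. Since $\Xi\succeq w^2\mathrm{Var}(f_1,\dots,f_n)$,

$$
w^2[\Xi^{-1}]_{tt}\preceq\{\mathrm{Var}(f_t\mid f_{t'},\,1\le t'\le n,\,t'\ne t)\}^{-1}\preceq\Psi^{-1}.
$$

Consequently,

$$
\mathrm{Var}\{x_t/w-w\Psi_*\chi_t(x)\}\preceq\Upsilon+\sigma^2w^{-2}I-2\Psi_*+\Psi_*\Psi^{-1}\Psi_*=\Gamma+\sigma^2w^{-2}I .
$$

By (S.1), the right side of (S.3) is at most $(1+\varepsilon)\tau_n^{-2}+o(1)$. Now (F3) yields, for every $\kappa\ge\kappa_0$,

$$
\mathcal R_n(\kappa)\ge\{(1+\varepsilon)\tau_n^{-2}+\pi^2/b^2\}^{-1}-o(1).
$$

Since $\varepsilon$ and $b$ are arbitrary, the lower bound follows. The upper bound is proved in Step 3 of Section A.3. $\square$

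### A.2 Proof of Theorem 2

Step 1 chooses a path of precision matrices, Step 2 builds the prior along this path, and Step 3 bounds the information.

The statement is invariant under well-conditioned linear transformations of $v$. We may thus assume that $V_1=I$ and $V_0^{-1}=I+Q$, where $Q\succeq0$ is diagonal and bounded. Then (2) becomes

$$
V_\gamma^{-1}=I+(1-\gamma)Q^2(Q+\gamma I)^{-1}\succeq I. \tag{S.4}
$$

This is Lipschitz in $\gamma$, uniformly in $n$. Fix $\gamma'\in(0,\gamma)$ such that $V_{\gamma'}^{-1}\preceq V_\gamma^{-1}+(\varepsilon/2)I$.

**Step 1: A path from $V_1^{-1}$ to $V_0^{-1}$.** All matrices in this step are diagonal, and we use scalar notation. For $0\le x\le\gamma'$, put

$$
\mu=\frac{(1-\gamma')Q}{Q+\gamma'},\qquad J(x)=\frac{(1-\mu)(1-x)}{1-x-\mu}.
$$

The denominator of $J$ is at least $\gamma'(1-\gamma')/(Q+\gamma')$. Hence $J$ and its first two derivatives are uniformly bounded. Direct calculation gives $J(0)=1$, $J(\gamma')=1+Q$, and

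$$
J'(x)=\frac{\mu(1-\mu)}{(1-x-\mu)^2}\ge0,\qquad J(x)+(1-x)J'(x)=\frac{(1-\mu)(1-x)^2}{(1-x-\mu)^2}.
$$

It follows from these identities and (S.4) that

$$
\int_0^{\gamma'}\frac{(1-x)^2J'(x)^2}{J(x)+(1-x)J'(x)}\,dx=\int_0^{\gamma'}\mu J'(x)\,dx=\mu Q=V_{\gamma'}^{-1}-I. \tag{S.5}
$$

**Step 2: The prior.** Fix an integer $K$, to be chosen later. Put

$$
\eta=\gamma'/K,\qquad n_*=\lceil\eta n\rceil,\qquad J_j=J(j\eta),\qquad \Delta_j=J_{j+1}-J_j .
$$

For large $n$ we have $Kn_*\le p$. Divide the first $Kn_*$ coordinates of $z$ into blocks $z^{(0)},\dots,z^{(K-1)}$ of size $n_*$, and write $z^{(<j)}$ for the blocks preceding block $j$. Let $v$, the vectors $g^{(j)}\in\mathbb R^{n_*}$ and the remaining coordinates of $z$ be independent and standard normal. Define recursively

$$
z^{(j)}=\zeta_jv+F_jz^{(<j)}+g^{(j)}. \tag{S.6}
$$

This determines $\Omega$ as a function of the matrices $\zeta_j$ and $F_j$. Under $\nu$, these matrices are independent. The rows of $\zeta_j$ are i.i.d. $\mathcal N(0,\Delta_j/n_*)$, and the entries of $F_j$ are i.i.d. $\mathcal N(0,L_j/n)$. The constants $L_j$ do not depend on $n$ and are defined recursively by

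$$
c_j=1+3\sum_{l<j}\sqrt{L_l},\qquad L_j=\frac{4c_j^2}{\eta(1-\sqrt{\gamma'})^2}.
$$

By (F1), $\zeta_j^\top\zeta_j=\Delta_j+o_p(1)$, and $\|F_j\|\le3\sqrt{L_j}$ with probability tending to one.

Given the coefficients, $z^{(<j)}$ is mapped to $(\zeta_lv+g^{(l)})_{l<j}$ by a block-triangular matrix with identity diagonal. Therefore

$$
\mathrm{Var}_\Omega(v\mid z^{(<j)})=\Big(I+\sum_{l<j}\zeta_l^\top\zeta_l\Big)^{-1}=J_j^{-1}+o_p(1),\qquad 0\le j\le K. \tag{S.7}
$$

With probability tending to one, this triangular matrix has norm at most $c_j$. The image vector has covariance at least $I$, so on that event

$$
\mathrm{Var}_\Omega(z^{(<j)})\succeq c_j^{-2}I. \tag{S.8}
$$

The map from $(v,z)$ to its standard normal innovations is the identity minus a nilpotent matrix of index at most $K+1$. Its norm is bounded by a constant with probability tending to one. A finite Neumann series then bounds its inverse. Together with (S.7) for $j=K$, this proves (i).

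**Step 3: The Fisher information.** Let $Z_{<j}$ be the $n\times jn_*$ data matrix of $z^{(<j)}$. The matrices $\zeta_j$ and $F_j$ are independent of $(W,Z_{<j})$. Under $p_\nu$, therefore, $W$ is standard Gaussian, and given $(W,Z_{<j})$ the $n_*$ columns of block $j$ are i.i.d. $\mathcal N(0,C_j)$, where

$$
C_j=C_j^0+W\Delta_jW^\top/n_*,\qquad C_j^0=I_n+L_jZ_{<j}Z_{<j}^\top/n .
$$

Thus $p_\nu$ is a product of positive, smooth Gaussian conditional densities. Their scores are martingale differences, so

$$
\mathcal I_\nu(M)=\|M\|_F^2+\sum_{j<K}\mathcal I_j,\qquad \mathcal I_j=\frac{n_*}2\,\mathbb E\,\mathrm{tr}\{(C_j^{-1}\dot C_j)^2\},
$$

with $\dot C_j=-(M\Delta_jW^\top+W\Delta_jM^\top)/n_*$. Put $S_j=W^\top C_j^{-1}W/n_*$. Expanding the trace gives

$$
\mathcal I_j=\mathbb E\,\mathrm{tr}(M^\top C_j^{-1}M\,\Delta_jS_j\Delta_j)+n_*^{-1}\mathbb E\,\mathrm{tr}\{(W^\top C_j^{-1}M\Delta_j)^2\}.
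$$

For every orthogonal $n\times n$ matrix $O$, the pair $(OW,OZ)$ has the same law as $(W,Z)$. This transformation sends $C_j$ to $OC_jO^\top$ and fixes $S_j$. Average over a Haar-distributed $O$. In the first term, $M^\top C_j^{-1}M$ is replaced by $n^{-1}\mathrm{tr}(C_j^{-1})M^\top M$. Since $\mathrm{tr}(E^2)\le\|E\|_F^2$ for any square matrix $E$, and $C_j\succeq I$, the second term is at most

$$
\frac{\mathbb E\|C_j^{-1}W\|_F^2}{n\,n_*}\|M\Delta_j\|_F^2\le\frac q{n_*}\|M\Delta_j\|_F^2 .
$$

Hence, uniformly in $M$,

$$
\mathcal I_j\le\mathrm{tr}\Big[M^\top M\;\mathbb E\Big\{\frac{\mathrm{tr}(C_j^{-1})}n\,\Delta_jS_j\Delta_j\Big\}\Big]+o(1)\|M\|_F^2 . \tag{S.9}
$$

The Woodbury identity gives

$$
S_j=\big[\Delta_j+n_*\{W^\top(C_j^0)^{-1}W\}^{-1}\big]^{-1}. \tag{S.10}
$$

In particular, the matrix inside the expectation in (S.9) is always at most $\Delta_j$. Events of vanishing probability thus contribute $o(1)$ to that expectation.

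Let $P_j$ project onto the orthogonal complement of the columns of $Z_{<j}$. For $j\ge1$, (S.8) and (F1) show that the smallest singular value of $Z_{<j}$ is at least $\sqrt n(1-\sqrt{\gamma'})/(2c_j)$ with probability tending to one. The choice of $L_j$ then gives

$$
C_j^{-1}\preceq(C_j^0)^{-1}\preceq P_j+\eta I .
$$

For $j=0$ this is immediate. This inequality is the purpose of the term $F_jz^{(<j)}$ in (S.6): it makes block $j$ almost uninformative in the directions of $\mathbb R^n$ spanned by the earlier blocks.

Given $(\Omega,Z_{<j})$, the matrix $W^\top P_jW$ is Wishart with $n-jn_*$ degrees of freedom and scale (S.7). By (F1), with probability tending to one,

$$
n^{-1}\mathrm{tr}(C_j^{-1})\le1-j\eta+\eta,\qquad n^{-1}W^\top(C_j^0)^{-1}W\preceq(1-j\eta)J_j^{-1}+2\eta I .
$$

Insert these bounds into (S.9) and (S.10), using $n_*\ge\eta n$. We obtain $\mathcal I_j\le\mathrm{tr}(M\mathcal J_jM^\top)+o(1)\|M\|_F^2$, where $\mathcal J_j$ is the diagonal matrix

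$$
\mathcal J_j=(1-j\eta+\eta)\,\Delta_j^2\big[\Delta_j+\eta\{(1-j\eta)J_j^{-1}+2\eta I\}^{-1}\big]^{-1}.
$$

Since $\Delta_j=\eta J'(j\eta)+O(\eta^2)$, the matrix $\mathcal J_j$ equals $\eta$ times the first integrand in (S.5) at $x=j\eta$, up to $O(\eta^2)$. The implied constant depends only on $\gamma'$ and the bound on $Q$. Therefore

$$
I+\sum_{j<K}\mathcal J_j=V_{\gamma'}^{-1}+O(1/K).
$$

Choose $K$ so that this remainder has norm at most $\varepsilon/4$. For all large $n$, we then have $\mathcal I_\nu(M)\le\mathrm{tr}\{M(V_\gamma^{-1}+\varepsilon I)M^\top\}$ for every $M$. As $V_\gamma^{-1}\succeq I$, this proves (ii). $\square$

*Justification of Remark 3.* If $p/n\to\infty$, use a single block with $n_*=p$ and $\Delta_0=Q$. No matrix $F_j$ is needed, so $\kappa_1$ does not depend on $\varepsilon$. Since $\mathbb ES_0\preceq(n/p)I$, (S.9) gives $\mathcal I_\nu(M)\le\{1+o(1)\}\|M\|_F^2$. For $\gamma=0$, the prior is already a point mass. Finally, if $w^2/n\to0$ or $\infty$, then $C_b\to0$ and $\sigma^2\to1$ in Section A.1. The eigenvalue bounds on $\Sigma_{\theta,\Omega}$ are then free of $\varepsilon$ and $b$ for large $n$.

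### A.3 Proof of Theorem 3 and of the upper bound in Theorem 1

Step 1 linearizes the model, and Step 2 proves a central limit theorem for deterministic weights. Step 3 completes the proof of Theorem 1. Step 4 treats estimated weights and is the only step that uses Assumption 4.

By Assumption 1, the sample autocovariances of the factors have errors $O_p(n^{-1/2})$. As $d=o(n)$, with probability tending to one,

$$
\Big\|\frac1n\sum_tf_{t+l}f_{t+l'}^\top-\mathbb E(f_lf_{l'}^\top)\Big\|\le(nd)^{-1/4}=o(d^{-1/2}),\qquad l,l'\in\mathcal L\cup\{0\}. \tag{S.11}
$$

We condition on the factors and argue along an arbitrary sequence of admissible parameters and factor paths satisfying (S.11). Convergence along every such sequence gives the uniform statements.

**Step 1: Linearization.** Let $\dot a$ be as in Lemma L1(iii), and put $B=B(\dot a)=O(\delta)$. Let $\Phi$ have rows $\phi_t=wA_0^+A(a)f_t=w\{I+O(\delta)\}f_t$. The mean of $(x_t,y_t,z_t)$ differs from $(\phi_t,B\phi_t,0)$ by $O(w\delta^2|f_t|)$. Since $nw^2\delta^4\to0$, (F2) allows us to delete this difference. We may therefore assume that

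$$
X=\Phi+U,\qquad Y=XB^\top+W,
$$

where $(U,W,Z)$ has i.i.d. rows $u_t=A_0^+e_t$, $v_t=T^\top e_t-Bu_t$ and $z_t=N^\top e_t$. From now on, $V_k=V_k(\Sigma)$. Then $\mathrm{Var}(v_t)=V_1+O(\delta)$ and $\mathrm{Var}(v_t\mid z_t)=V_0+O(\delta)$. By (F1), $\|U\|+\|W\|=O_p(\sqrt n)$.

Set $(\Pi_1,\omega_1)=(I_n,1)$ and $(\Pi_0,\omega_0)=(P,1-\gamma)$. When $\gamma=1$, all terms involving $\Pi_0$ are omitted. Let $\mathsf S$ be the cyclic shift, so that row $t$ of $\mathsf S^lX$ is $x_{t+l}$. The next lemma is proved in Section B.2.

**Lemma L2.** *For $k\in\{0,1\}$ and fixed $l$, the following hold.*

*(i) For deterministic $\alpha,\alpha'\in\mathbb R^n$, we have $\alpha^\top\Pi_k\alpha'=\omega_k\alpha^\top\alpha'+o_p(|\alpha||\alpha'|)$.*

*(ii) If $E$ has $q$ rows and is a function of the Gram matrix $(W,Z)^\top(W,Z)$, then $\|E^\top W^\top\Pi_k\mathsf S^l\Phi\|_F=O_p(w\sqrt n)\|E\|_F$.*

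*(iii) If $l\ne0$ and $E$ is deterministic, then $\|E^\top W^\top\Pi_k\mathsf S^lU\|_F=O_p(\sqrt n)\|E\|_F$.*

The lag $l=0$ belongs to $\mathcal L$ only in case (II). There we use, in place of (iii),

$$
\|W^\top\Pi_kU\|\le\|W\|\|U\|=O_p(n)=o_p(w\sqrt n). \tag{S.12}
$$

**Step 2: Deterministic weights.** Let $\check\psi$ be the estimator (5) with bounded deterministic weights $\Lambda$ and $H$. We require that $H$ satisfy the first identity in (4), and that $\Lambda=0$ if $\gamma=1$. Put $H_1=(I-\Lambda)^\top H$ and $H_0=\Lambda^\top H$.

Write $G=\sum_{l\in\mathcal L}\mathsf S^lX\hat K_l^\top$ and $\mathbb E(f_t\mid f_{t+l},\,l\in\mathcal L)=\sum_lK_lf_{t+l}$. By (S.11),

$$
\frac{(\mathsf S^lX)^\top\mathsf S^{l'}X}{nw^2}=\mathbb E(f_lf_{l'}^\top)+o(d^{-1/2})+O_p\Big(\delta+\frac1{w\sqrt n}+\frac1{w^2}\Big). \tag{S.13}
$$

The covariance of $(f_l)_{l\in\mathcal L}$ is nonsingular, so $\hat K_l\to K_l$ in probability. Lemma L2(i) and $\|U\|=o_p(w\sqrt n)$ then give $X^\top\Pi_kG/(nw^2)\to\omega_k\Gamma_{\mathcal L}$ in probability.

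By (4) and Lemma L1(iii),

$$
w\sqrt n\{\check\psi-\psi(a)\}=\sum_{k}\sum_{l\in\mathcal L}\mathrm{tr}\bigg[\frac{H_k^\top W^\top\Pi_k\mathsf S^l(\Phi+U)}{w\sqrt n}\,\hat K_l^\top\Big(\frac{X^\top\Pi_kG}{nw^2}\Big)^{-1}\bigg]+o(1). \tag{S.14}
$$

By Lemma L2(ii), (iii) and (S.12), this equals

$$
\sum_k\omega_k^{-1}\langle W,\Pi_kG_0H_k^\top\rangle+o_p(1),\qquad G_0=\frac1{w\sqrt n}\sum_l\mathsf S^l\Phi K_l^\top\Gamma_{\mathcal L}^{-1}.
$$

The matrix $G_0$ is deterministic, and $G_0^\top\Pi_kG_0\to\omega_k\Gamma_{\mathcal L}^{-1}$ in probability.

Write $W=\bar W+W'$ with $\bar W=\mathbb E(W\mid Z)$. Then $W'$ is independent of $Z$, and $P\bar W=0$. The leading term becomes

$$
\langle\bar W,G_0H_1^\top\rangle+\langle W',\,G_0H_1^\top+\omega_0^{-1}PG_0H_0^\top\rangle .
$$

The first summand is a function of $Z$. It is centered Gaussian with variance $\mathrm{tr}\{H_1^\top(V_1-V_0)H_1\Gamma_{\mathcal L}^{-1}\}+o(1)$. Given $Z$, the second summand is centered Gaussian with variance

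$$
\mathrm{tr}\big[\{H^\top V_0H+(\omega_0^{-1}-1)H_0^\top V_0H_0\}\Gamma_{\mathcal L}^{-1}\big]+o_p(1).
$$

Conditioning on $Z$ shows that the characteristic function of (S.14) differs by $o(1)$ from that of $\mathcal N(0,\sigma_n^2)$, where

$$
\sigma_n^2=\mathrm{tr}\Big[H^\top\Big\{V_0+(I-\Lambda)(V_1-V_0)(I-\Lambda)^\top+\frac{\gamma}{1-\gamma}\Lambda V_0\Lambda^\top\Big\}H\,\Gamma_{\mathcal L}^{-1}\Big]. \tag{S.15}
$$

The last term in braces is absent when $\gamma=1$. For $\Lambda$ given by (2), the matrix in braces equals $V_\gamma$. If also $H=H(V_\gamma,\Gamma_{\mathcal L})$, then $\sigma_n^2=\tau^2(V_\gamma,\Gamma_{\mathcal L})$ by (4).

**Step 3: The upper bound in Theorem 1.** Compute $\Lambda$ and $H$ from $\Sigma^0$ and $\Gamma_{\mathcal L}$. These weights are bounded independently of $\kappa$, and (S.15) is linear in $(V_0,V_1)$. On $\Theta_n(\kappa)$, therefore,

$$
\sigma_n^2=\tau^2\{V_\gamma(\Sigma^0),\Gamma_{\mathcal L}\}+O(1/\kappa).
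$$

The loss is bounded and continuous, so Step 2 gives

$$
\mathcal R_n(\kappa)\le\tau^2\{V_\gamma(\Sigma^0),\Gamma_{\mathcal L}\}+O(1/\kappa)+o(1).
$$

In case (II), take $\mathcal L=\{0\}$. In case (I), take $\mathcal L=\{\pm1,\dots,\pm\ell\}$, let $\ell\to\infty$ after $n$ and $\kappa$, and use Lemma L1(ii). This completes the proof of Theorem 1.

**Step 4: Estimated weights.** Now let $H_k$ be the weights computed from $(V_0,V_1,\Gamma_{\mathcal L})$, and let $\hat H_k$ be those used in (5). The first identity in (4) also holds for $\hat H$, so (S.14) holds for $\hat\psi$ with $\hat H_k$ in place of $H_k$. It suffices to prove

$$
(\hat H_k-H_k)^\top W^\top\Pi_k\mathsf S^l(\Phi+U)=o_p(w\sqrt n),\qquad l\in\mathcal L. \tag{S.16}
$$

Let $\tilde V_k=W^\top\Pi_kW/\mathrm{tr}(\Pi_k)$, and let $\tilde H_k$ be the weights computed from these matrices and $\Gamma_{\mathcal L}$. They are functions of the Gram matrix of $(W,Z)$. The maps in (2) are Lipschitz near $(V_0,V_1)$, so (F1) and Lemma L1(ii) give

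$$
\|\tilde V_k-V_k\|+\|\tilde H_k-H_k\|_F=O_p(\sqrt{d/n}+\delta). \tag{S.17}
$$

Lemma L2(ii) with $E=I_q$, and the bound $\|W\|\|U\|=O_p(n)$, give $\|W^\top\Pi_kX\|=O_p(w\sqrt{nd}+n)$. Since $Y=W+XB^\top$,

$$
\|\hat V_k-\tilde V_k\|=O_p(w\delta\sqrt{d/n}+\delta+w^2\delta^2).
$$

Each term on the right is $o(d^{-1/2})$. Indeed, $d^{1/4}w\delta\to0$ by Assumption 4, and the three terms multiplied by $\sqrt d$ equal $d^{1/4}w\delta$ times $d^{3/4}/\sqrt n$, $d^{1/4}/w$ and $d^{1/4}w\delta$, respectively.

Likewise, (S.13) and Assumption 4 give $G^\top G/(nw^2)=\Gamma_{\mathcal L}+o_p(d^{-1/2})$. As $H(V,\Gamma)$ is unchanged when $\Gamma$ is rescaled,

$$
\|\hat H_k-\tilde H_k\|_F=o_p(d^{-1/2}). \tag{S.18}
$$

For the part of (S.16) involving $\Phi$, apply Lemma L2(ii) once with $E=\tilde H_k-H_k$ and once with $E=I_q$. By (S.17) and (S.18), that part is

$$
o_p(w\sqrt n)+o_p(d^{-1/2})\,O_p(w\sqrt{nd})=o_p(w\sqrt n).
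$$

For the part involving $U$, use (S.12) if $l=0$. If $l\ne0$, Lemma L2(iii) with $E=I_q$ bounds it by

$$
\{O_p(\sqrt{d/n})+o_p(d^{-1/2})\}\,O_p(\sqrt{nd})=O_p(d)+o_p(\sqrt n).
$$

This is $o_p(w\sqrt n)$, because $d^{3/4}=O(\sqrt n)$ and $d^{1/4}=o(w)$. Thus (S.16) holds.

Finally, $nw^2\hat s^2=\tau^2\{\hat V_\gamma,G^\top G/(nw^2)\}=\tau^2(V_\gamma,\Gamma_{\mathcal L})+o_p(1)$ by Lemma L1(ii). This proves Theorem 3 for deterministic $a^0$.

For an estimated $a^0$, condition on the entire factor path and on $e_1,\dots,e_{n_0}$. The pilot is then deterministic, and the remaining errors keep their law. With probability tending to one, the pilot lies within $\delta$ of $a$ and satisfies Assumption 2, and the remaining factors satisfy (S.11). The preceding argument applies with $n-n_0\sim n$ observations. Lemma L1(iv) moves the reference point in $\tau^2$ from $a^0$ to $a$. $\square$

## B Proofs of Auxiliary Lemmas

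### B.1 Proof of Lemma L1

(i) If $M,M'\succeq0$ and $M'$ has unit diagonal, the Schur product theorem gives $\lambda_{\min}(M\bullet M')\ge\lambda_{\min}(M)$. The Gram matrices of $A_0$ and of $(b_{1,j},\dots,b_{r,j})$, evaluated at $a^0$, are Hadamard products of the mode-wise Gram matrices. Hence they are well conditioned, and $|b^+_{i,j}|=O(1)$.

The bound $\|B(\dot a)\|_F=O(|\dot a|)$ follows from the product rule. For the converse, take a unit vector $\alpha\perp a^0_{i,j}$. Let $\beta\in\mathcal U$ be the tensor product of $\alpha$ in mode $j$ with $b^+_{i,j}$ in the other modes. Then $\beta^\top A_0=0$: column $i$ is annihilated by $\alpha$, and the others by $b^+_{i,j}$. So $\beta=TT^\top\beta$. The inner product of $\beta$ with column $i$ of $\dot A(\dot a)$ is $\alpha^\top\dot a_{i,j}$. Hence $|\dot a_{i,j}|\le|b^+_{i,j}|\,\|B(\dot a)\|_F$.

(ii) By (i), $\mathbf B$ has full column rank and is well conditioned. Also $|\mathbf h|^2=1-(h^\top a^0_{1,1})^2\asymp1$. The claims follow from the matrix formulas for $\tau^2$ and $H$.

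(iii) For unit vectors, $a_{i,j}=a^0_{i,j}+\dot a_{i,j}-\tfrac12|a_{i,j}-a^0_{i,j}|^2a^0_{i,j}$. Both expansions follow by multilinearity.

(iv) Let $P_{(j)}$ be the orthogonal projection onto $\mathcal U_j$. The projection onto $\mathcal U$ is

$$
P_{(m)}\otimes\cdots\otimes P_{(1)}+\sum_jP_{(m)}\otimes\cdots\otimes(I-P_{(j)})\otimes\cdots\otimes P_{(1)} .
$$

Under Assumption 2, it is locally Lipschitz in $a^0$, uniformly in $n$. So are the projections onto the columns of $A_0$ and onto the tangent vectors. Subspaces whose projections differ by $o(1)$ have orthonormal basis matrices that differ by $o(1)$. With such bases, $\mathbf B$, $\mathbf h$, $V_0$ and $V_1$ change by $o(1)$. Since $\tau^2$ does not depend on the bases, the claim follows. $\square$

### B.2 Proof of Lemma L2

The law of $(W,Z)$ is invariant under left multiplication by an orthogonal matrix $O$, and this operation sends $\Pi_k$ to $O\Pi_kO^\top$.

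(i) Only the case $k=0$ and $p\ge1$ needs proof. The projection $P$ is uniformly distributed with rank $n-p$. Hence $\alpha^\top P\alpha/|\alpha|^2$ has the $\mathrm{Beta}\{(n-p)/2,p/2\}$ law, with mean tending to $1-\gamma$ and variance $O(1/n)$. Polarization gives the claim.

(ii) The matrix $E$ is invariant, while $\Pi_kWE$ is sent to $O\Pi_kWE$. Averaging over $O$ shows that, given the Gram matrix, $\|E^\top W^\top\Pi_k\mathsf S^l\Phi\|_F^2$ has conditional mean

$$
n^{-1}\|\Pi_kWE\|_F^2\,\|\Phi\|_F^2\le n^{-1}\|W\|^2\|\Phi\|_F^2\|E\|_F^2=O_p(nw^2)\|E\|_F^2 .
$$

The conditional Markov inequality gives the claim.

(iii) Let $v=W\alpha$ for a deterministic unit vector $\alpha$, and let $u$ be a column of $U$. It suffices to show that $\mathbb E(v^\top\Pi_k\mathsf S^lu)^2=O(n)$. If $(\epsilon_t,\epsilon'_t)$ are i.i.d. centered Gaussian pairs with bounded variances, Isserlis' formula gives, for deterministic $M$,

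$$
\mathbb E(\epsilon^\top M\epsilon')^2\le C\{(\mathrm{tr}\,M)^2+\|M\|_F^2\}.
$$

This settles $k=1$, since $\mathrm{tr}(\mathsf S^l)=0$.

For $k=0$, write $v=\bar v+\epsilon$ and $u=\bar u+\epsilon'$, where $\bar v$ and $\bar u$ are the conditional means given $Z$. The residuals are independent of $Z$, and $P\bar v=0$. Thus

$$
\mathbb E\{(v^\top P\mathsf S^lu)^2\mid Z\}\le C\big[|\bar u|^2+\{\mathrm{tr}(P\mathsf S^l)\}^2+n\big].
$$

Here $\mathbb E|\bar u|^2=O(n)$ and $\mathrm{tr}(P\mathsf S^l)=\sum_tP_{t,t+l}$. For $n>2|l|$, the unordered pairs $\{t,t+l\}$ are distinct. Given two such pairs, change the sign of a row of $Z$ that belongs to exactly one of them. This preserves the law of $P$ and reverses the sign of the product of the two entries. The entries are therefore orthogonal in $L^2$, and

$$
\mathbb E\{\mathrm{tr}(P\mathsf S^l)\}^2\le\mathbb E\|P\|_F^2\le n. \qquad\square
$$
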